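# A PARALLEL SECANT METHOD FOR UNCONSTRAINED MINIMIZATION, WITH OPTIMAL ORDER PER ROUND OUTSIDE TWO RESIDUE CLASSES OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For $d\ge 0$, let $\tau_d$ be the root greater than one of $t^{d}(t-1)=1$. The $n$-variable secant methods of Wolfe [16] and Barnes [2] have R-order $\tau_n$ as long as their points remain in general position [10]. Polak [11] obtained this order without that proviso, for convex functions whose hessian is Lipschitz continuous and nonsingular at the minimizer. His method is globally convergent and renews one column of a difference hessian per iteration. In its final phase an iteration needs two gradients, at points which are both known in advance. An iteration is therefore one *round* of two simultaneous evaluations. This raises the question of what order can be had from rounds of two, or more generally $p$, evaluations.

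Methods with several simultaneous evaluations were studied by Mukai [9] and by Byrd, Schnabel and Shultz [5]. If $p-1$ columns are renewed per round, with short enough difference steps, the argument of [11] gives the order $\tau_{\lceil n/(p-1)\rceil-1}$. We call this the *block column order*, and we know of no higher order guaranteed in the literature under the same hypotheses. More recent work gives explicit superlinear rates for block updates [7], global complexity bounds for cyclic probing of the hessian [8], and doubly exponential convergence of BFGS when certain eigenpairs are computed exactly at each iteration [17]. Upper bounds on the attainable order in one variable are due to Brent, Winograd and Wolfe [3] and, for parallel evaluations, to Winograd [15].

In this paper we raise the order, and for most residues of $n$ modulo a large $p$ we determine its best value exactly. Let $2\le p\le n$, and write $n=mp+\ell$ with $0\le \ell<p$. Let $\sigma_m$ and $\rho_m$ be the roots greater than one of

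$$t^{m+2}-t^{m+1}-2t+1=0\qquad\text{and}\qquad (t^{m+1}-1)(t^m-t^{m-1}+1)=2t^m,$$

respectively. Then $\tau_m<\rho_m<\sigma_m<\tau_{m-1}$. For the functions described above, in exact arithmetic, we prove the following orders per round. The last column applies to all methods, deterministic or randomized, which obtain values and gradients at $p$ points per round.

| Case | New method | No method exceeds |
|---|---|---|
| $p\le n\le 2p-2$ | $\sqrt3$ | $\sqrt3$ |
| $n=2p-1$ | $(1+\sqrt5)/2$ | $(1+\sqrt5)/2$ |
| $m\ge2,\ \ell\le p-3$ | $\sigma_m$ | $\sigma_m$ |
| $m\ge2,\ \ell=p-2$ | $\rho_m$ | $\sigma_m$ |
| $m\ge2,\ \ell=p-1$ | $\tau_m$ | $\sigma_m$ |

The new order is strictly above the block column order in every case. With Polak's budget, $p=2$, the index $n$ in $\tau_n$ falls to at most $\lfloor n/2\rfloor$. For this budget the two bounds coincide only when $n=2$ or $3$. For even $n$ they identify the best index as $n/2-1+O((\ln n)/n)$. Some rounded values follow.

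| $(n,p)$ | Polak | Block column | New method | Upper bound |
|---|---|---|---|---|
| $(2,2)$ | 1.466 | 1.618 | 1.732 | 1.732 |
| $(4,2)$ | 1.325 | 1.380 | 1.531 | 1.559 |
| $(6,2)$ | 1.255 | 1.285 | 1.423 | 1.438 |
| $(6,3)$ | 1.255 | 1.466 | 1.559 | 1.559 |

The gain beyond $\tau_m$ comes from the symmetry of the hessian. Symmetry confines the leading part of the next error to a small subspace which can be computed beforehand, and the next round measures the hessian on that subspace.

Several ingredients are borrowed. The cyclic renewal of differences and the safeguard by Armijo steps [1] come from [11]. Symmetrizing a secant matrix in favor of its newest data is an idea found in Burdakov [4] and Schnabel [12]. Gragg and Stewart [6] preserve general position by additional evaluations, whereas we displace the iterates instead. The upper bound uses perturbations invisible to past evaluations, as in [3], together with the behavior of Gaussian measures under adaptive linear observations [13].

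## 2. The Parallel Secant Method

We wish to solve

**1.** $\qquad\min\{f(z)\mid z\in\mathbb R^n\}.$

The statement of the method and its global convergence require only the following.

**2. Assumption:** $f$ is continuously differentiable. ∎

We write $g=\nabla f$, and $H$ for the hessian where it exists. Norms are Euclidean or induced. A *round* is the evaluation of $f$ and $g$ at no more than $p$ points, all chosen before any of the results is seen. Throughout, $2\le p\le n$ and $n=mp+\ell$ with $0\le\ell<p$.

The functions

**3.** $\qquad\mu(t)=t-t^{-m},\qquad \kappa(t)=t^{m-1}(t-1)$

increase from $0$ to $\infty$ on $[1,\infty)$. The numbers $\tau_m,\rho_m,\sigma_m,\tau_{m-1}$ are the unique solutions there of $\mu=1$, $\mu(1+\kappa)=2$, $\mu\kappa=1$ and $\kappa=1$, respectively. At $\tau_m$ we have $\kappa=1/t<1$, so $\rho_m>\tau_m$. Hence at $\rho_m$ we have $\mu\kappa=2-\mu<1$, so $\sigma_m>\rho_m$. Hence at $\sigma_m$ we have $\kappa=1/\mu<1$. Thus

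**4.** $\qquad\tau_m<\rho_m<\sigma_m<\tau_{m-1}\le2.$

Note that $\tau_1=(1+\sqrt5)/2$ and $\rho_1=\sqrt3$. In this section we fix

**5.**
$$(c,t)=\begin{cases}(m-2,\ \sigma_m)&\text{if } m\ge2 \text{ and } \ell\le p-3,\\ (m,\ \tau_m)&\text{if }\ell=p-1,\\ (m-1,\ \rho_m)&\text{otherwise,}\end{cases}$$

and put $\mu=\mu(t)$. In each case $m+1\le n-c\le(m+1)(p-1)$. Therefore $n-c$ vectors can be divided into $m+1$ nonempty blocks of at most $p-1$ vectors each.

**6. Algorithm:**

*Data:* $z_0\in\mathbb R^n$.

*Step 0:* Set $i=0$ and $\gamma=1/2$.

*Step 1:* If $g(z_i)=0$, stop. If $\|g(z_i)\|\le\gamma$, set $\gamma=\|g(z_i)\|/2$ and start the run (7) from $z=z_i$. Proceed to step 2 if no run is started or when the run is abandoned.

*Step 2:* Find the least integer $\nu\ge0$ for which
$$f(z_i-2^{-\nu}g(z_i))-f(z_i)\le-2^{-\nu-1}\|g(z_i)\|^2.$$
Set $z_{i+1}=z_i-2^{-\nu}g(z_i)$, increase $i$ by one and return to step 1. ∎

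**7. Secant run:**

*Data:* $z$ with $0<\|g(z)\|<1$.

*Step 0:* Set $\omega=\|g(z)\|^{1/4}$ and, for all integers $k$,

**8.** $\qquad r_k=\omega^{1+t^k},\qquad h_k=\omega^{1+\mu t^k}.$

Let $A$ be the symmetric part of the forward difference hessian at $z$ with step $\omega^4$. (This takes at most $m+1$ rounds.) Divide an orthonormal eigenbasis of $A$ into $c$ vectors $V=[v_0,\dots,v_{c-1}]$ and $m+1$ blocks $U_{-m},\dots,U_0$, each having between $1$ and $p-1$ columns. Extend $v_k$ to all integers with period $c$. If $c=0$, let all $v_k=0$.

Set $Y_j=AU_j$ for $-m\le j<0$. Set $s_j=v_j$ and $y_j=Av_j$ for $-c\le j<0$. Set $x_0=z+h_0v_0$ and $k=0$.

*Step 1:* In one round, evaluate $g$ at $x_k$ and at the points $x_k+r_ku$, where $u$ ranges over the columns of $U_k$. Let $Y_k$ have the columns $[g(x_k+r_ku)-g(x_k)]/r_k$. If $\|g(x_k)\|\le\omega^{t^k}$, *accept* $x_k$. Otherwise abandon the run.

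*Step 2:* If $k\ge1$ and $c\ge1$, put $j=k-1$, $d_j=U_j^T(x_j-x_{j+1}-h_jv_j)$, and

**9.**
$$s_j=\frac{x_j-x_{j+1}-U_jd_j}{h_j},\qquad y_j=\frac{g(x_j)-g(x_{j+1})-Y_jd_j}{h_j}.$$

*Step 3:* Form the $n\times n$ matrices
$$S_k=[s_{k-c},\dots,s_{k-1},U_{k-m},\dots,U_k],\qquad J_k=[y_{k-c},\dots,y_{k-1},Y_{k-m},\dots,Y_k]\,S_k^{-1}.$$
Let $P_k$ be the orthogonal projector onto the span of the columns of $S_k$ other than those of $U_{k-m}$. Set

**10.** $\qquad B_k=J_kP_k+J_k^T(I-P_k).$

Abandon the run if $S_k$ or $B_k$ is singular.

*Step 4:* Set

**11.** $\qquad x_{k+1}=x_k-B_k^{-1}g(x_k)+h_{k+1}v_{k+1}.$

Let the columns of $U_{k+1}$ be an orthonormal basis of the null space of $P_kB_k$. Increase $k$ by one and return to step 1. ∎

The block $U_{k+1}$ has as many columns as $U_{k-m}$. Hence $S_k$ stays square, and step 1 never uses more than $p$ points.

The *estimate* $\zeta_i$ held after $i$ rounds is the most recent of the gradient iterates $z_j$ and the accepted points. All rounds are counted, including those spent on step size searches and on abandoned runs.

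**12. Theorem:** Under assumption (2), if algorithm (6) does not stop, then $g$ vanishes at every limit point of $\{\zeta_i\}$.

*Proof:* Each gradient iterate and each accepted point serves as the estimate for only finitely many rounds. It is therefore enough to treat the two kinds of points separately.

Suppose there are infinitely many accepted points. Then either one run is infinite, or there are infinitely many finite runs and their parameters $\omega$ tend to zero. In both cases the acceptance test forces $g\to0$ along the accepted points.

Now let $z^*$ be a limit point of the gradient iterates with $g(z^*)\ne0$. The inequality in step 2 of (6) holds strictly at $z^*$ for some $\nu$, and hence holds near $z^*$ for the same $\nu$. So $f(z_i)$ decreases by a fixed amount infinitely often. This is impossible, because $f(z_i)$ is monotone and has a subsequence converging to $f(z^*)$. ∎

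The rate of convergence requires more of $f$.

**13. Assumption:** $f$ is convex and continuously differentiable, and has a minimizer $\hat z$. Near $\hat z$ the hessian exists and is Lipschitz continuous, and $\hat H=H(\hat z)$ is positive definite. ∎

The rate analysis in [11] uses all of these properties. They imply that the level sets of $f$ are bounded. Since the derivative of $f$ along each ray from $\hat z$ is nondecreasing, they also imply that for some $\beta>0$

**14.** $\qquad\|g(x)\|\ge\beta\min\{1,\|x-\hat z\|\}\quad\text{for all }x.$

**15. Lemma:** Let $0<\omega<1$, and put $\lambda_k=r_k^2/h_k$ and $\alpha_k=\omega h_{k+1}/h_k$. Then $1\le\mu<2$, the sequences $r_k,h_k,\lambda_k$ are decreasing, $h_k\le r_k\le\omega$, and

**16.**
$$r_{k-m}h_k=\omega r_{k+1},\qquad \max\{r_{k-m+1},\lambda_{k-c}\}\le\alpha_k\le r_{k-m},\qquad r_k^2\le\alpha_kh_k.$$

*Proof:* By (4), $1\le\mu<t<2$. We have
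$$\lambda_k=\omega^{1+(2-\mu)t^k},\qquad \alpha_k=\omega^{1+\mu(t-1)t^k},$$
and the assertions preceding (16) follow.

The identity in (16) restates $t^{-m}+\mu=t$. The inequality $\alpha_k\le r_{k-m}$ amounts to $\mu(t-1)\ge t-\mu$, that is, to $\mu\ge1$. The inequality $r_{k-m+1}\le\alpha_k$ amounts to $\mu\kappa(t)\le1$, which holds because $t\le\sigma_m$.

The inequality $\lambda_{k-c}\le\alpha_k$ amounts to
$$\mu\kappa(t)\le(2-\mu)t^{m-1-c}.$$
In the second and third cases of (5) this is an equality. In the first case $t^{1-m}=\mu(t-1)\ge t-1$, so

**17.** $\qquad\mu t=t^2-t^{1-m}\le t^2-t+1.$

Since $1\le t\le2$, the right side is at most $2t-1$. Thus $(2-\mu)t\ge1=\mu\kappa(t)$, as required.

Finally, $r_k^2=\lambda_kh_k\le\lambda_{k-c}h_k\le\alpha_kh_k$. ∎

**18. Lemma:** Under assumption (13), a run started close enough to $\hat z$ is never abandoned.

*Proof:* The letter $C$ denotes constants which depend on $n$ and $f$, but not on $k$ or $z$. As $z\to\hat z$ we have $\omega\to0$, and we take $\omega$ small enough for the finitely many constants that occur.

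Put $\eta=\omega^{t^{-m}/2}$. Then $\omega\le\eta^2$. By (16), $r_{k+1}=\omega^{t^{k-m}}h_k\le\eta^2h_k$ for $k\ge0$. We prove by induction on $k$ that the run reaches $x_k$ and $U_k$, that

**19.**
$$x_j-\hat z=h_jv_j+U_ja_j+e_j,\qquad\|a_j\|\le\eta r_j,\quad\|e_j\|\le\eta h_j\qquad(0\le j\le k)$$

for some vectors $a_j,e_j$, and that

**20.**
$$\|V^T\hat HU_j\|\le\eta^{1/2},\qquad\|U_i^T\hat HU_j\|\le\eta^{1/2}$$

whenever $-m\le j\le k$ and $\max\{-m,j-m\}\le i<j$.

For $k=0$, take $a_0=0$ and $e_0=z-\hat z$. By (14), $\|e_0\|\le C\omega^4\le C\omega h_0\le\eta h_0$. Also $\|A-\hat H\|\le C\omega^4$. This gives (20), because distinct vectors of the chosen eigenbasis are $A$-conjugate.

Suppose now that the assertions hold for $k$.

(i) *Accuracy of the data.* By (19), $\|x_j-\hat z\|\le3r_j$ for $0\le j\le k$. All points used in these rounds therefore lie in a ball on which $H$ is Lipschitz continuous. In particular
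$$\|g(x_k)\|\le Cr_k=C\omega\cdot\omega^{t^k}\le\omega^{t^k},$$
so $x_k$ is accepted. Moreover,

**21.** $\qquad\|Y_j-\hat HU_j\|\le Cr_j.$

If $c\ge1$ and $0\le j<k$, then (9) and (19) give
$$s_j-v_j=h_j^{-1}(I-U_jU_j^T)\,[e_j-(x_{j+1}-\hat z)].$$
We also have $\|d_j\|\le Cr_j$ and
$$\|g(x_j)-g(x_{j+1})-\hat H(x_j-x_{j+1})\|\le Cr_j^2.$$
Consequently

**22.** $\qquad\|s_j-v_j\|\le\eta+3\eta^2\le4\eta,\qquad\|y_j-\hat Hs_j\|\le C\lambda_j.$

Estimates (21) and (22) hold for the negative indices too, since there $\omega^4\le r_j\le\lambda_j$.

(ii) *Accuracy of $B_k$.* The vectors $v_{k-c},\dots,v_{k-1}$ are the columns of $V$ in some order. By (20) and (22), $S_k^T\hat HS_k$ is within $C\eta^{1/2}$ of a block diagonal matrix whose blocks have the form $U^T\hat HU$ with $U^TU=I$. The eigenvalues of such a block are no smaller than the least eigenvalue of $\hat H$. Hence $S_k$ is nonsingular and $\|S_k^{-1}\|\le C$.

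Let $F=J_k-\hat H$. A unit vector in the range of $P_k$ is a combination, with bounded coefficients, of the columns of $S_k$ outside $U_{k-m}$. So (16), (21) and (22) yield
$$\|FU_k\|\le Cr_k,\qquad\|FP_k\|\le C\alpha_k,\qquad\|F\|\le Cr_{k-m}.$$

Because $\hat H$ is symmetric, the matrix $E=B_k-\hat H$ equals $FP_k+F^T(I-P_k)$. Therefore
$$P_kE=P_kFP_k+(FP_k)^T(I-P_k).$$
Since $m\ge1$, we have $P_kU_k=U_k$, and so $EU_k=FU_k$. It follows that

**23.** $\qquad\|EU_k\|\le Cr_k,\qquad\|P_kE\|\le C\alpha_k,\qquad\|E\|\le Cr_{k-m}\le C\omega.$

In particular $B_k$ is nonsingular and $\|B_k^{-1}\|\le C$.

(iii) *The new error.* Put $b=B_k(x_k-\hat z)-g(x_k)$. By (19),
$$b=E(h_kv_k+e_k)+\big[EU_ka_k+\hat H(x_k-\hat z)-g(x_k)\big].$$
The bracket has norm at most $Cr_k^2\le C\alpha_kh_k$. Hence (16) and (23) give
$$\|b\|\le Cr_{k-m}h_k=C\omega r_{k+1},\qquad\|P_kb\|\le C\alpha_kh_k=C\omega h_{k+1}.$$
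By (11),
$$x_{k+1}-\hat z=h_{k+1}v_{k+1}+B_k^{-1}(I-P_k)b+B_k^{-1}P_kb.$$
The middle term lies in the null space of $P_kB_k$, so it has the form $U_{k+1}a_{k+1}$. Call the last term $e_{k+1}$. Since $C\omega\le\eta$, we obtain (19) for $k+1$.

(iv) *The new directions.* From $P_kB_kU_{k+1}=0$ and (23) we get $\|P_k\hat HU_{k+1}\|\le C\omega$. The range of $P_k$ contains the columns of $U_{k-m+1},\dots,U_k$. By (22), it also contains a vector within $4\eta$ of each column of $V$. So for $j=k+1$ the quantities in (20) are at most $C\eta\le\eta^{1/2}$. This completes the induction. ∎

**24. Theorem:** Let assumption (13) hold, and let $t$ be given by (5). From any $z_0$, algorithm (6) either stops at $\hat z$, or there are $R<\infty$ and $\theta\in(0,1)$ such that the estimate after $i$ rounds satisfies

**25.** $\qquad\|\zeta_i-\hat z\|\le R\,\theta^{t^i},\qquad i=0,1,2,\dots$

*Proof:* By (14), $\hat z$ is the only stationary point. Suppose that the algorithm does not stop and that no run is infinite. Then the gradient iterates form an infinite bounded sequence, which converges to $\hat z$ by theorem (12). The threshold $\gamma$ is positive and changes only when a run is started. Hence runs are started arbitrarily close to $\hat z$, contrary to lemma (18).

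So some run is infinite. Its point $x_k$ is accepted in round $i_0+k$, for a fixed $i_0$, and $\|g(x_k)\|\le\omega^{t^k}$. By (14), inequality (25) holds with $\theta=\omega^{t^{-i_0}}$ and $R$ large enough. ∎

This order exceeds the block column order. Indeed, $\lceil n/(p-1)\rceil-1\ge m$ always, and $t>\tau_m$ unless $\ell=p-1$. If $\ell=p-1$, then $t=\tau_m$ and $n>(m+1)(p-1)$, so that $\lceil n/(p-1)\rceil-1\ge m+1$.

## 3. The Best Possible Rate

We now consider arbitrary methods. In round $k\ge1$, a *method* selects a set $X_k$ of at most $p$ points, receives $f$ and $g$ at these points, and then announces an estimate $\zeta_k$. For $k\ge0$, both $\zeta_k$ and $X_{k+1}$ may be any measurable functions of a random seed and of the answers in the first $k$ rounds. A method which stops is regarded as repeating its last estimate. We put $X_k=\emptyset$ for $k\le0$, and take the distance to the empty set to be infinite.

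Let $t^*(n,p)$ be the supremum of the numbers $t$ for which some method satisfies a bound of the form (25), almost surely, for every $f$ satisfying (13). The constants $R$ and $\theta$ may depend on $f$ and on the seed. We shall show that $t^*(n,p)\le\bar t$, where

**26.**
$$\bar t=\begin{cases}\sqrt3&\text{if }n\le2p-2,\\ \tau_1&\text{if }n=2p-1,\\ \sigma_m&\text{if }m\ge2.\end{cases}$$

Put $\bar\mu=\mu(\bar t)\ge1$. From here on, constants $C$ depend only on $n$ and $p$.

We construct one random function which is difficult for every method. For a large number $T$ and $j\ge-m$, let

**27.**
$$R_j=T8^j\exp(-T\bar t^{\,j}),\qquad D_j=T8^j\exp(-T\bar\mu\bar t^{\,j}),\qquad b_j=T^{-3/4}4^{-j}.$$

When $T$ is large enough, $R_j$ is decreasing and $D_j\le R_j\le1$.

Let $N_j$ be a maximal $R_j/8$-separated subset of the closed unit ball. Fix a smooth function $\chi$ with $\chi(x)=1$ for $\|x\|\le1/4$ and $\chi(x)=0$ for $\|x\|\ge1/2$. For $y\in N_j$, let $Q_{j,y}$ be a polynomial of degree at most two. All coefficients of all these polynomials are independent standard normal variables, independent also of the seed. Define

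**28.**
$$f(z)=\tfrac12\|z\|^2+\sum_{j\ge-m}f_j(z),\qquad f_j(z)=b_jR_j^3\sum_{y\in N_j}(\chi Q_{j,y})\Big(\frac{z-y}{R_j}\Big).$$

Let $M_j$ be the largest absolute value of the normal coefficients occurring in $f_j$. At any point, only a bounded number of the terms of $f_j$ are nonzero. Hence, for a constant $C_0$,

**29.** $\qquad\sup_z\|\nabla^if_j(z)\|\le C_0b_jM_jR_j^{3-i},\qquad i=0,1,2,3.$

The function $f_j$ has at most $CR_j^{-n}$ coefficients. The expected largest absolute value of $N$ standard normal variables is at most $\sqrt{2\ln(2N)}$ (see, e.g., [14]). Thus $\mathbb EM_j\le C(T\bar t^{\,j})^{1/2}$, and $\mathbb E\sum_jb_jM_j\le CT^{-1/4}$.

It follows that $f$ is almost surely three times continuously differentiable. By Markov's inequality, the event
$$G=\Big\{C_0\sum_jb_jM_j\le\tfrac1{10}\Big\}$$
has probability at least $1-CT^{-1/4}$. On $G$ we have

**30.** $\qquad\|H(z)-I\|\le\tfrac1{10},\qquad\|\nabla^3f(z)\|\le\tfrac1{10}\qquad\text{for all }z.$

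In particular (13) holds on $G$, and $\|\hat z\|\le1/10$.

We call a hyperplane *parallel* to an affine subspace $L$ if its normal is orthogonal to all differences of points of $L$. This includes the cases in which the hyperplane contains $L$, or $L$ is empty.

**31. Lemma:** Fix a method, integers $k\ge0$ and $-m\le j\le k$, and numbers $\varepsilon>0$ and $0<D\le R_j$. Let $L$ be the affine hull of $X_{j+1}\cup\dots\cup X_k$. Let $\Pi$ be a hyperplane parallel to $L$ which is determined by the seed and the answers in the first $k$ rounds. Then the event that $G$ occurs and

**32.**
$$\operatorname{dist}(\hat z,X_i)\ge R_j\ \text{ for all }i\le j,\qquad\operatorname{dist}(\hat z,L)\ge D,\qquad\operatorname{dist}(\hat z,\Pi)<\varepsilon$$

has probability at most $C\varepsilon/(b_jR_jD)$.

*Proof:* Condition on the seed and on all coefficients except those of $f_j$, which form a standard normal vector $\xi$. We may assume $C_0\sum_{i\ne j}b_iM_i\le1/10$, since otherwise $G$ cannot occur. Then $f-f_j$ has a unique minimizer $\bar z$, which lies in the unit ball. Choose $y\in N_j$ with $\|y-\bar z\|\le R_j/8$. On $G$, (29) gives $\|\hat z-\bar z\|\le R_j^2/9$, so

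**33.** $\qquad\|\hat z-y\|<R_j/4.$

Condition further on the answers in the first $k$ rounds. This fixes $X_1,\dots,X_k$, $L$ and $\Pi$. Let $Z$ be the space of coefficient vectors for which $f_j$ and $\nabla f_j$ vanish on $X_1\cup\dots\cup X_k$.

The conditional law of $\xi$ is Gaussian on a translate of $Z$, with identity covariance on $Z$. To see this, proceed round by round. Given the earlier answers, the next points are fixed, so the next answers are fixed affine functions of $\xi$. Conditioning on such functions preserves the stated form of the law.

We may assume that all points of the sets $X_i$ with $i\le j$ are farther than $R_j/2$ from $y$. Otherwise (32) and (33) are incompatible. Let $w$ be a unit normal of $\Pi$. We divide the event into at most $C$ pieces, and attach a polynomial $q$ to each piece.

(i) Suppose $\operatorname{dist}(y,L)>R_j/2$. Then use a single piece, with $q(z)=R_j\langle w,z-y\rangle$.

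(ii) Otherwise let $y_0$ be the point of $L$ nearest to $y$, and let $W=(L-y_0)^\perp$. Then $w\in W$. Take a $1/10$-net of the unit sphere of $W$ with at most $C$ elements. Divide the event according to the element $u$ of the net nearest to the normalized projection of $\hat z-y_0$ on $W$, breaking ties in a fixed order. Let $K$ be the symmetric matrix which vanishes on $W^\perp$ and acts on $W$ as the reflection exchanging $u$ and $w$ (as the identity, if $u=w$). Put $q(z)=\frac12\langle z-y_0,K(z-y_0)\rangle$.

In both cases, everywhere on the piece,

**34.** $\qquad\nabla q(\hat z)=\delta w',\quad\text{where }\delta\ge D,\ \ \|w'\|=1,\ \ \|w'-w\|\le\tfrac1{10}.$

Let $\phi(z)=\chi((z-y)/R_j)\,q(z)$. Both $\phi$ and $\nabla\phi$ vanish on $L$ and on the sets $X_i$ with $i\le j$. The polynomial $x\mapsto q(y+R_jx)$ has coefficients bounded by $CR_j^2$. Hence $\phi$ is a function of the same form as $f_j$, with a coefficient vector $a$ satisfying
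$$a\in Z,\qquad0<\|a\|\le C/(b_jR_j).$$

Suppose that $\xi$ and $\xi+sa$ belong to the same piece. Let $\hat z$ and $\hat z'$ be the minimizers of the corresponding functions $f$ and $f+s\phi$. By (33) and (34), applied to $\hat z'$, we have $g(\hat z')=-s\delta w'$. Therefore
$$\hat z'-\hat z=-s\delta\bar H^{-1}w',$$
where $\bar H$ is the average of $H$ over the segment from $\hat z$ to $\hat z'$. By (30), $\|\bar H^{-1}-I\|\le1/9$. Both minimizers are within $\varepsilon$ of $\Pi$, so
$$2\varepsilon>|\langle w,\hat z'-\hat z\rangle|\ge|s|D\big(1-\tfrac1{10}-\tfrac19\big)\ge\tfrac12|s|D.$$

Thus every line with direction $a$ meets the piece in a set of diameter at most $4\varepsilon\|a\|/D$. The coordinate of $\xi$ along $a/\|a\|$ is normal with variance one and is independent of the orthogonal coordinates. So the piece has conditional probability at most $4\varepsilon\|a\|/D$. Summing over the pieces and removing the conditioning proves the lemma. ∎

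**35. Theorem:** Let $\bar t$ be given by (26), and let $0<\delta<1$. There is a $\theta\in(0,1)$, depending only on $n$, $p$ and $\delta$, with the following property. For every method there is a three times continuously differentiable function $f$ satisfying (30), and hence (13), such that with probability at least $1-\delta$ over the seed,

**36.** $\qquad\|\zeta_k-\hat z\|\ge\theta^{\bar t^{\,k}}\qquad\text{for all }k\ge0.$

*Proof:* Apply the method to the random function (28). Let $L_k$ be the affine hull of $X_{k-m+1}\cup\dots\cup X_k$. It is spanned by at most $mp\le n$ points, so it lies in a hyperplane.

Let $\Omega_k$ be the event that $G$ occurs and that, for $1\le i\le k$,
$$\operatorname{dist}(\hat z,X_i\cup\{\zeta_{i-1}\})\ge R_i,\qquad\operatorname{dist}(\hat z,L_i)\ge D_i.$$
Thus $\Omega_0=G$. On $\Omega_k$, the event $\Omega_{k+1}$ can fail in two ways.

(i) *Some point of $X_{k+1}\cup\{\zeta_k\}$ is closer than $R_{k+1}$ to $\hat z$.* Pass a hyperplane parallel to $L_k$ through each of these at most $p+1$ points. Apply lemma (31) to each hyperplane, with $j=k-m$, $D=D_k$ and $\varepsilon=R_{k+1}$. Here $\bar t=\bar t^{-m}+\bar\mu$.

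(ii) *The distance from $\hat z$ to $L_{k+1}$ is less than $D_{k+1}$.* Apply lemma (31) with $\varepsilon=D_{k+1}$ and a hyperplane $\Pi\supset L_{k+1}$. The other choices depend on the case.

- If $m\ge2$, take $j=k-m+1$ and $D=D_k$. Then $L\subset L_k\cap L_{k+1}$, so $\Pi$ contains $L$ and $\operatorname{dist}(\hat z,L)\ge D_k$. Here $\bar\mu\bar t=\bar t^{\,1-m}+\bar\mu$.
- If $n\le2p-2$, take $j=k$ and $D=R_k$. Then $L$ is empty. Here $\bar\mu\bar t=2$.
- If $n=2p-1$, take $j=k-1$ and $D=D_k$, so that $L=L_k$. Each of $L_k$ and $L_{k+1}$ has dimension at most $p-1$, and $2(p-1)<n$. Hence $\Pi$ can be chosen parallel to $L_k$. Here $\bar\mu=1$ and $\bar t=\bar t^{-1}+1$.

In each application, the stated identity makes the exponential factors in $\varepsilon/(R_jD)$ cancel. This leaves $\varepsilon/(R_jD)\le C8^{-k}/T$. Since $1/b_j\le T^{3/4}4^k$, we obtain
$$\operatorname{Prob}(\Omega_k\setminus\Omega_{k+1})\le CT^{-1/4}2^{-k}.$$

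So all the events $\Omega_k$ occur together with probability at least $1-CT^{-1/4}$. This exceeds $1-\delta$ for a large $T$ which does not depend on the method. By Fubini's theorem, there is a choice of coefficients in $G$ for which the same bound $1-\delta$ holds over the seed alone. When all the $\Omega_k$ occur,
$$\|\zeta_k-\hat z\|\ge R_{k+1}\ge\exp(-T\bar t^{\,k+1}).$$
This is (36) with $\theta=\exp(-T\bar t)$. ∎

**37. Corollary:** Let $2\le p\le n$ and $n=mp+\ell$ with $0\le\ell<p$.

(a) If $n\le2p-2$, then $t^*(n,p)=\sqrt3$. If $n=2p-1$, then $t^*(n,p)=(1+\sqrt5)/2$. If $m\ge2$ and $\ell\le p-3$, then $t^*(n,p)=\sigma_m$. In these cases algorithm (6) attains $t^*(n,p)$.

(b) In all cases, $\tau_m\le t^*(n,p)\le\sigma_m<\tau_{m-1}$.

(c) If $\ell\le p-2$, then $t^*(n,p)\ge\rho_m$, and $t^*(n,p)=\tau_d$ with
$$0<d-(m-1)=O((\ln m)/m)\quad\text{as }m\to\infty,$$
uniformly in $p$.

*Proof:* Everything except the estimate of $d$ follows from (4) and theorems (24) and (35).

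For that estimate, write $t^*=t^*(n,p)$, so that $d=m-1-\ln\kappa(t^*)/\ln t^*$. Inequality (17) holds at $t=\sigma_m$, and gives $\mu(\rho_m)\le\mu(\sigma_m)\le1+(\sigma_m-1)^2$. Hence
$$1>\kappa(t^*)\ge\kappa(\rho_m)=\frac2{\mu(\rho_m)}-1\ge1-2(\sigma_m-1)^2.$$
The equation $m\ln\tau_m=-\ln(\tau_m-1)$ implies $\tau_m-1\sim(\ln m)/m$. By (4) and (b), $\sigma_m-1$ and $\ln t^*$ are asymptotic to the same quantity. The estimate follows. ∎

## Conclusion

Under assumption (13), rounds of $p$ simultaneous gradient evaluations, $2\le p\le n$, support an order of at least $\tau_{\lfloor n/p\rfloor}$. The order is strictly higher than this unless $p$ divides $n+1$. No general position hypothesis is needed, and the method needs no knowledge of the constants of $f$. When $n<2p$, or when $n\bmod p\le p-3$, no deterministic or randomized method has a higher order. For $n\ge2p$ and the two remaining residues, which include all $n\ge4$ when $p=2$, we have only the bounds of corollary (37).

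These results count rounds, and they do not assert optimality per gradient when evaluations are made one at a time. The analysis is asymptotic and assumes exact arithmetic. As written, a round of the secant run costs $O(n^3)$ operations and need not decrease $f$. The upper bound is proved with functions of class $C^3$, so it leaves open what further smoothness would permit.
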